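# The number of valid inequalities needed in quadratic convex relaxations of Quadratically Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lambert (2020) showed that a quadratically constrained quadratic program in $n$ variables has a quadratic convex relaxation that reaches the "Shor's plus RLT plus Triangle" bound. That relaxation has $\Theta(n^3)$ inequalities and $\Theta(n^2)$ product variables. We prove that $\lceil 12n/\varepsilon^2\rceil$ inequalities and $O(n/\varepsilon^2)$ product variables reach the same bound up to a tolerance $\varepsilon$ on the inequalities. We then treat an arbitrary, possibly infinite, family of valid quadratic inequalities in at most $k$ variables each. The number of inequalities needed in the worst case is
$$\Theta\big(\min\{\,n\ln k/\varepsilon^2,\ \ n^{3/2}/\varepsilon,\ \ n^2\,\}\big)$$
for all $3\le k\le n$ and $0<\varepsilon\le 1/100$. The first term is achieved by a cutting-plane method that can use any separation routine.

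## 1. Introduction

This paper studies convex relaxations of Quadratically Constrained Quadratic Programs, which we write as
$$
(P)\quad\begin{cases}\min\ f_0(x)\\ \text{s.t. } f_r(x)\le 0 & r\in\mathcal R=\{1,\dots,m\}\\ \phantom{\text{s.t. }} x\in B=[-1,1]^n\end{cases}
$$
where $f_r(x)=\langle Q_r,xx^T\rangle+c_r^Tx+b_r$ with $Q_r$ symmetric. We assume that $(P)$ is feasible. An affine change of variables reduces any bounds $\ell_i<u_i$ to the box $B$.

Problem $(P)$ is $\mathcal{NP}$-hard, and exact methods rely on relaxations in which a variable $Y_{ij}$ stands for $x_ix_j$. These are tightened by the inequalities of McCormick (1976), by the Triangle inequalities of Padberg (1989), and by a semi-definite constraint (Anstreicher 2009). Quadratic convex reformulation (Elloumi and Lambert 2019) transfers a semi-definite bound to a convex quadratic program, which is then used in a branch-and-bound. The main theorem of Lambert (2020) states that the best such program reaches the "Shor's plus RLT plus Triangle" bound when it contains all the McCormick and Triangle inequalities. As these are too numerous, her method keeps only $p$ of them. They are chosen heuristically, with no guarantee on the resulting bound.

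Stronger inequalities have since been studied by Anstreicher and Puges (2025), Khajavirad (2026) and Dey et al. (2026). For 0-1 programs, Lu et al. (2026) incorporate any finite list of valid quadratic inequalities into a reformulation, and keep those with a positive multiplier. Günlük et al. (2026) reach a semi-definite bound with linear cuts that respect the sparsity of the problem. To our knowledge, the best guarantee available on $p$ is the order $n^2$ given by Helly's theorem. Linear-size sparsification is known for sums of positive semi-definite matrices (Batson et al. 2012, de Carli Silva et al. 2016), but the inequalities that strengthen Shor's relaxation have indefinite matrices.

We determine how large $p$ has to be. In Section 2, we measure the progress made by one violated inequality. The potential is the shifted log-determinant that Christiano (2014) used in online learning, and our bound for fixed $k$ is a cutting-plane counterpart of his regret bound. The new ingredient is an estimate that holds for every quadratic inequality and loses only a logarithm of its number of variables. In Section 3, we prove the main theorem, which contains Lambert's theorem as its exact case. Section 4 turns the proof into a separation algorithm. Section 5 gives instances on which the bounds are tight up to absolute constants. Section 6 concludes.

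## 2. The valid inequalities and their scale

For a quadratic polynomial $g(x)=\langle G,xx^T\rangle+c^Tx+g(0)$ and a matrix $S\succeq0$, we define the linearization and the convexification
$$g(x,Y)=\langle G,Y\rangle+c^Tx+g(0),\qquad g_S(x,Y)=g(x,Y)+\langle S,xx^T-Y\rangle .$$
Both equal $g(x)$ when $Y=xx^T$. Shor's relaxation of the box is the compact convex set
$$\mathcal W=\Big\{Z=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0\ :\ X_{ii}\le1,\ i=1,\dots,n\Big\},$$
whose rows and columns are indexed from $0$ to $n$. We write
$$g(Z)=g(x,X)=g(0)+\langle A_g,Z\rangle,\qquad A_g=\begin{pmatrix}0&c^T/2\\c/2&G\end{pmatrix}.$$
The Frobenius and spectral norms are denoted by $\|\cdot\|_F$ and $\|\cdot\|$, and the Euclidean norm by $|\cdot|$.

Let $\bar g$ be the mean of $g$ over $B$. Thus $\bar g=g(\bar Z)$, where $\bar Z=\operatorname{diag}(1,\frac13,\dots,\frac13)$. The *scale* of $g$ is
$$s(g)=\bar g+2\nu(g),\qquad\text{where }\ \nu(g)=\max\{0,-\min_Bg\}.$$
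It is at least the mean of $|g|$, so it is positive when $g\ne0$.

A *family* $\mathcal F$ is any set of non-zero quadratic polynomials that are non-negative on the feasible set of $(P)$. It is a *box family* if its members are non-negative on all of $B$. In that case $s(g)=\bar g$.

The basic example is the box family $\mathcal T$ of the polynomials
$$1+\tau_i\tau_jx_ix_j+\tau_i\tau_hx_ix_h+\tau_j\tau_hx_jx_h,\qquad 0\le i<j<h\le n,\quad \tau_i,\tau_j,\tau_h\in\{-1,1\},$$
with the convention $x_0=1$. They give the McCormick inequalities when $i=0$ and the Triangle inequalities otherwise, and they have scale $1$. The McCormick inequalities of the squares already hold on $\mathcal W$.

**Proposition 1.** *The General Triangle inequalities of Lambert (2020) are non-negative combinations of members of $\mathcal T$.*

*Proof.* They are stated for bounds $0\le\ell_i\le x_i\le u_i$. Let $a_j,a_j'$ be the factors $x_j-\ell_j$ and $u_j-x_j$, in either order. The 12 inequalities of a triple are $(u_i-x_i)a_ja_h+x_ia_j'a_h'\ge0$, for the three choices of $i$ in the triple and the four choices of orders. The left-hand side equals
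$$\big[(u_i-x_i)a_ja_h+(x_i-\ell_i)a_j'a_h'\big]+\ell_i\,a_j'a_h' .$$
After the change of variables to $B$, the bracket is a positive multiple of a Triangle polynomial, and $a'_ja'_h$ is a positive multiple of a McCormick polynomial. $\square$

We now bound the norm of a violated inequality in a metric attached to the point that violates it. The Gaussian truncation in the proof follows Nemirovski et al. (1999).

**Proposition 2.** *Let $g$ be a quadratic polynomial in at most $k$ of the variables, and let $Z\in\mathcal W$ satisfy $g(Z)\le0$. With $W=I+Z/L$, the inequality*
$$\|W^{1/2}A_gW^{1/2}\|_F\le\kappa\,s(g)\tag{1}$$
*holds*

*(i) for $L=2\ln(1296(k+1))$ and $\kappa=115$. Moreover, $\|A_g\|_F\le115\,s(g)$ and $|g(0)|\le\frac32s(g)$.*

*(ii) for $L=1$ and $\kappa=\sqrt6$, if $g\in\mathcal T$.*

*Proof.* Write $A$, $s$, $\nu$ for $A_g$, $s(g)$, $\nu(g)$. The square of the left-hand side of (1) is
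$$\operatorname{tr}(AWAW)=\operatorname{tr}A^2+\tfrac2L\operatorname{tr}(A^2Z)+\tfrac1{L^2}\operatorname{tr}(AZAZ),\tag{2}$$
and the three terms are non-negative.

(i) Put $a=g(0)+\nu$ and $b=a+\operatorname{tr}G$. Both are non-negative, being the value of $g+\nu$ at the origin and its average over the vertices of $B$. Since $\bar g=g(0)+\frac13\operatorname{tr}G$, we have
$$2a+b=3(\bar g+\nu).\tag{3}$$
Hence $a\le\frac32s$ and $\nu\le s$, which gives $|g(0)|\le\frac32s$.

For $z=(z_0,x)$, the form $z^TAz$ is affine in $z_0$ and equals $g(\pm x)-g(0)$ at $z_0=\pm1$. Therefore
$$z^TAz\ge-a\qquad\text{for all } z\in[-1,1]^{n+1}.\tag{4}$$
Take independent uniform signs on the coordinates with $A_{ii}<0$, and zeros elsewhere. Averaging (4) shows that the negative diagonal entries of $A$ sum to at least $-a$. Thus
$$\textstyle\sum_i|A_{ii}|\le\operatorname{tr}G+2a=a+b\le3s.\tag{5}$$

Let $y$ be uniform on $\{-1,1\}^{n+1}$, and let $\gamma$ be an independent centred Gaussian vector with covariance $Z$. Put $\xi=y+\gamma/\sqrt L$ and
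$$\eta=\xi^TA\xi=y^TAy+\tfrac2{\sqrt L}\,y^TA\gamma+\tfrac1L\,\gamma^TA\gamma .$$
The three terms are uncorrelated. Their variances are $2\sum_{i\ne j}A_{ij}^2$, $\frac4L\operatorname{tr}(A^2Z)$ and $\frac2{L^2}\operatorname{tr}(AZAZ)$. By (2), the standard deviation $\theta$ of $\eta$ satisfies
$$\operatorname{tr}(AWAW)=\tfrac12\theta^2+\textstyle\sum_iA_{ii}^2 .\tag{6}$$
As $\langle A,Z\rangle\le-g(0)\le\nu$ and $L\ge1$, we have $\mathbb E\eta\le\operatorname{tr}G+\nu$. With (3), this gives
$$\mathbb E\eta+4a\le b+3a+\nu\le\tfrac92(\bar g+\nu)+\nu\le\tfrac92s .$$

The form $A$ involves at most $k+1$ coordinates. Let $\Omega$ be the event that $|\gamma_i|>\sqrt L$ for one of them. Since $Z_{ii}\le1$, its probability is at most $(k+1)e^{-L/2}=1/36^2$. Outside $\Omega$, these coordinates of $\xi$ lie in $[-2,2]$, so $\eta\ge-4a$ by (4). Applying the Cauchy–Schwarz inequality on $\Omega$, we obtain
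$$\tfrac12\,\mathbb E|\eta-\mathbb E\eta|=\mathbb E(\mathbb E\eta-\eta)_+\le\tfrac92s+\tfrac{\theta}{36}.$$

By the hypercontractive inequality, a polynomial $h$ of degree at most two in independent uniform signs and standard Gaussian variables satisfies $\mathbb Eh^4\le81(\mathbb Eh^2)^2$ (O'Donnell 2014, Chapters 9 and 11). Hölder's inequality then gives $\mathbb E|h|\ge\frac19(\mathbb Eh^2)^{1/2}$. Taking $h=\eta-\mathbb E\eta$ yields $\theta/18\le\frac92s+\theta/36$, that is, $\theta\le162s$.

By (5) and (6), $\operatorname{tr}(AWAW)\le(13122+9)s^2\le115^2s^2$. The bound on $\|A\|_F$ follows from (2).

(ii) Restrict $A$ and $Z$ to the three indices of $g$, and change signs so that $A=\frac12(ee^T-I)$, where $e$ is the all-ones vector. Then $\operatorname{tr}Z\le3$ and $\langle A,Z\rangle\le-1$, so $0\le e^TZe\le1$. Since $A^2=\frac14(ee^T+I)$, we have $\operatorname{tr}A^2=\frac32$ and $\operatorname{tr}(A^2Z)\le1$. Finally,
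$$\operatorname{tr}(AZAZ)=\tfrac14\big((e^TZe)^2-2|Ze|^2+\operatorname{tr}Z^2\big)\le\tfrac52.$$
So (2) is at most $6$. $\square$

With $L$ as in Proposition 2, consider the concave function $\psi(Z)=\ln\det(I+Z/L)$. A maximizer of $\psi$ can be cut off by a clear margin only a few times.

**Proposition 3.** *Let $0<\varepsilon\le1$. Let $\mathcal C_1\supseteq\dots\supseteq\mathcal C_N$ be non-empty closed convex subsets of $\mathcal W$, and let $Z_t$ maximize $\psi$ on $\mathcal C_t$. Suppose that for each $t<N$ there is a non-zero quadratic polynomial $g_t$, in at most $k$ variables, such that*
$$g_t(Z_t)\le-\varepsilon s(g_t)\qquad\text{and}\qquad g_t(Z_{t+1})\ge0 .$$
*With $L=2\ln(1296(k+1))$, we have $N\le27000\,nL/\varepsilon^2$. If all the $g_t$ are in $\mathcal T$ and $L=1$, we have $N\le\lceil12n/\varepsilon^2\rceil$.*

*Proof.* Fix $t<N$. Put $W=I+Z_t/L$ and $\Delta=\frac1LW^{-1/2}(Z_{t+1}-Z_t)W^{-1/2}$. By (1),
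$$\varepsilon s(g_t)\le\langle A_{g_t},Z_{t+1}-Z_t\rangle=L\langle W^{1/2}A_{g_t}W^{1/2},\Delta\rangle\le\kappa L\,s(g_t)\|\Delta\|_F .$$
Hence $\|\Delta\|_F\ge\rho$, where $\rho=\varepsilon/(\kappa L)$.

Since $Z_{t+1}\in\mathcal C_t$, the optimality of $Z_t$ gives $\operatorname{tr}\Delta\le0$. The eigenvalues of $\Delta$ exceed $-1$, and $\ln(1+\lambda)\le\lambda-\lambda^2/(2+2|\lambda|)$ for $\lambda>-1$. Thus
$$\psi(Z_{t+1})-\psi(Z_t)=\ln\det(I+\Delta)\le-\frac{\|\Delta\|_F^2}{2+2\|\Delta\|_F}\le-\frac{\rho^2}{2+2\rho}.$$

On $\mathcal W$, we have $\psi\ge\ln(1+1/L)$ because $Z_{00}=1$, and $\psi\le(n+1)\ln(1+1/L)$ by Hadamard's inequality. It follows that
$$N-1\le2n\ln(1+1/L)\,\kappa L(1+\kappa L)/\varepsilon^2 .$$
The right-hand side is at most $26680\,nL/\varepsilon^2$ in the first case, and less than $11.8\,n/\varepsilon^2$ in the second. $\square$

## 3. Computing a strengthened quadratic convex relaxation with few inequalities

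A finite subset $\mathcal H\subseteq\mathcal F$ and positive semi-definite matrices $S=(S_0,\dots,S_m)$ define a quadratic convex relaxation of $(P)$:
$$
(P_{\mathcal H,S})\quad\begin{cases}\min\ f_{0,S_0}(x,Y)\\ \text{s.t. } f_{r,S_r}(x,Y)\le0& r\in\mathcal R\\ \phantom{\text{s.t. }} g(x,Y)\ge0& g\in\mathcal H\\ \phantom{\text{s.t. }} x\in B,\ \ Y=Y^T,\ \ Y_{ii}\le1& i=1,\dots,n\end{cases}
$$
Let $v(\cdot)$ denote an optimal value. We look for the best relaxation that has at most $p$ inequalities of $\mathcal F$:
$$(OPT_p)\qquad\sup\big\{v(P_{\mathcal H,S})\ :\ \mathcal H\subseteq\mathcal F,\ |\mathcal H|\le p,\ S_0,\dots,S_m\succeq0\big\}.$$
We compare it with the semi-definite relaxation that contains the whole family, enforced with tolerance $\varepsilon$:
$$
(SDP_\varepsilon)\quad\begin{cases}\min\ f_0(Z)\\ \text{s.t. } Z\in\mathcal W,\ \ f_r(Z)\le0& r\in\mathcal R\\ \phantom{\text{s.t. }} g(Z)\ge-\varepsilon s(g)& g\in\mathcal F\end{cases}
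$$
We write $(SDP)$ for $(SDP_0)$. By compactness, $v(SDP_\varepsilon)$ tends to $v(SDP)$ as $\varepsilon$ tends to $0$.

**Theorem 1.** *Let $\mathcal F$ be a family whose members involve at most $k$ variables each, and let $0<\varepsilon\le1$. Then*
$$v(SDP_\varepsilon)\le v(OPT_p)\le v(SDP)$$
*under any one of the following conditions:*

*(i) $p\ge54000\,n\ln(1296(k+1))/\varepsilon^2$, or $\mathcal F=\mathcal T$ and $p\ge12n/\varepsilon^2$;*

*(ii) $p\ge4640\,(n+1)^{3/2}/\varepsilon$;*

*(iii) $p\ge(n+1)(n+2)/2$, in which case $v(OPT_p)=v(SDP)$.*

*Proof.* $\diamond$ **The upper bound.** Let $Z=(x,X)\in\mathcal W$ satisfy the constraints $f_r(Z)\le0$ and the inequalities of $\mathcal H$. Since $X-xx^T\succeq0$, we have $f_{r,S_r}(x,X)\le f_r(Z)$ for $r=0,\dots,m$. Hence $(x,X)$ is feasible for $(P_{\mathcal H,S})$ and
$$v(P_{\mathcal H,S})\le f_0(Z).\tag{7}$$
This proves $v(OPT_p)\le v(SDP)$.

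$\diamond$ **Selection of the inequalities.** Fix $\beta<v(SDP_\varepsilon)$, or $\beta<v(SDP)$ in case (iii), and let
$$\mathcal C(\beta)=\{Z\in\mathcal W: f_0(Z)\le\beta,\ f_r(Z)\le0\ \ \forall r\in\mathcal R\}.$$
We show that there is $\mathcal H\subseteq\mathcal F$ with $|\mathcal H|\le p$ such that
$$\text{no point of $\mathcal C(\beta)$ satisfies all the inequalities of $\mathcal H$.}\tag{8}$$
We may assume that $\mathcal C(\beta)$ is non-empty. In cases (i) and (ii), every $Z\in\mathcal C(\beta)$ satisfies $g(Z)<-\varepsilon s(g)$ for some $g\in\mathcal F$.

(i) Start from $\mathcal C_1=\mathcal C(\beta)$. While $\mathcal C_t$ is non-empty, choose such a polynomial $g_t$ for the maximizer of $\psi$ on $\mathcal C_t$, and set $\mathcal C_{t+1}=\{Z\in\mathcal C_t:g_t(Z)\ge0\}$. By Proposition 3, at most $p$ of these sets are non-empty. The chosen polynomials satisfy (8).

(ii) We use the halving argument that derives approximate Carathéodory bounds from vector balancing (see Reis and Rothvoss 2022). Normalize the members of $\mathcal F$ so that $s(g)=1$. By compactness, finitely many sets $\{Z:g(Z)<-\varepsilon\}$ cover $\mathcal C(\beta)$, and we keep only those that meet it. By the minimax theorem, a convex combination of the corresponding polynomials is less than $-\varepsilon$ on all of $\mathcal C(\beta)$. As the inequality is strict, we may take this combination to be the average of a list of $2^jp$ polynomials, with repetitions, for some $j$.

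Represent each of them by the symmetric matrix $\hat G=A_g+g(0)e_0e_0^T$, so that $g(Z)=\langle\hat G,Z\rangle$. Proposition 2(i) gives $\|\hat G\|_F\le116$.

The theorem of Banaszczyk (1998) states that if a convex body has standard Gaussian measure at least $1/2$, then any finite list of vectors of Euclidean norm at most $1/5$ has a signed sum in that body. We apply it to symmetric matrices with the Frobenius norm. A standard Gaussian vector of this space is $(\Gamma+\Gamma^T)/2$, where $\Gamma$ has independent standard Gaussian entries. Since $\mathbb E\|\Gamma\|\le2\sqrt{n+1}$ (Vershynin 2018, Section 7.3), the spectral ball of radius $4\sqrt{n+1}$ has measure at least $1/2$.

Split a list of even length $N$ into pairs. The differences within pairs have Frobenius norm at most $232$, so some signed sum of them has spectral norm at most $4640\sqrt{n+1}$. Keep the member of each pair that receives the sign $+$. This halves the list and changes its average by at most $4640\sqrt{n+1}/N$ in spectral norm.

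After $j$ halvings, $p$ matrices remain and the total change is at most $4640\sqrt{n+1}/p$. Since $Z\succeq0$ and $\operatorname{tr}Z\le n+1$ on $\mathcal W$, the value of the average at any $Z\in\mathcal W$ has changed by at most $\varepsilon$. The new average is negative on $\mathcal C(\beta)$, which proves (8).

(iii) The compact convex sets $\{Z\in\mathcal C(\beta):g(Z)\ge0\}$, for $g\in\mathcal F$, have no common point. They lie in an affine space of dimension $n(n+3)/2$, so Helly's theorem gives (8).

$\diamond$ **Construction of the matrices.** This step follows the duality argument of Lambert (2020). By (8), the minimum of $f_0(Z)$ over the points of $\mathcal W$ that satisfy the constraints $f_r(Z)\le0$ and $\mathcal H$ exceeds $\beta$. As $\mathcal W$ is compact, the minimax theorem gives $\alpha\ge0$ and $\mu\ge0$ such that
$$f_0(Z)+\sum_{r\in\mathcal R}\alpha_rf_r(Z)-\sum_{g\in\mathcal H}\mu_gg(Z)>\beta\qquad\text{for all }Z\in\mathcal W .$$
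The point $\bar Z$ is strictly feasible for $\mathcal W$. Semi-definite duality therefore gives $\varphi\in\mathbb R^n_+$ such that the quadratic polynomial
$$\sigma(x)=f_0(x)+\sum_r\alpha_rf_r(x)-\sum_g\mu_gg(x)-\sum_i\varphi_i(1-x_i^2)-\beta$$
is non-negative on $\mathbb R^n$. Let $S_0\succeq0$ be the matrix of its quadratic part, and let $S_r=0$ for $r\in\mathcal R$. Then $\sigma_{S_0}(x,Y)=\sigma(x)$, and so
$$f_{0,S_0}(x,Y)+\sum_r\alpha_rf_r(x,Y)=\beta+\sigma(x)+\sum_g\mu_gg(x,Y)+\sum_i\varphi_i(1-Y_{ii}).\tag{9}$$
On the feasible set of $(P_{\mathcal H,S})$, the right-hand side is at least $\beta$ and $f_r(x,Y)\le0$. Thus $v(P_{\mathcal H,S})\ge\beta$. Letting $\beta$ increase to its bound ends the proof. $\square$

Case (iii), applied to the McCormick and General Triangle inequalities, gives the theorem of Lambert (2020), since her relaxation contains the constraints of every $(P_{\mathcal H,S})$ and also satisfies (7). No optimal dual solution is assumed here. By Proposition 1, the family $\mathcal T$ gives a bound at least as strong as hers, and case (i) approaches that bound with linearly many inequalities.

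For box families, the tolerance translates into a relative error.

**Corollary 1.** *Under the conditions of Theorem 1, let $\mathcal F$ be a box family. If $m=0$, then*
$$v(OPT_p)\ge v(SDP)-\varepsilon\big(\bar f_0-v(SDP)\big).\tag{10}$$
*If $m>0$ and $\alpha^*\ge0$ is an optimal Lagrange multiplier of the constraints $f_r(Z)\le0$ in $(SDP)$, then (10) holds with $\bar f_0+\sum_r\alpha^*_r\bar f_r$ in place of $\bar f_0$.*

*Proof.* Put $\Lambda^*=f_0+\sum_r\alpha^*_rf_r$, and let $Z$ be optimal for $(SDP_\varepsilon)$. The point $(Z+\varepsilon\bar Z)/(1+\varepsilon)$ lies in $\mathcal W$ and satisfies every inequality of $\mathcal F$, so $\Lambda^*$ is at least $v(SDP)$ there. Hence
$$(1+\varepsilon)v(SDP)\le\Lambda^*(Z)+\varepsilon\Lambda^*(\bar Z)\le v(SDP_\varepsilon)+\varepsilon\Lambda^*(\bar Z).\qquad\square$$

The number of product variables can be reduced as well, even when the matrices $Q_r$ are dense. Take $\beta$, $\mathcal H$, $\alpha$ and $S_0$ from the proof of Theorem 1. Put $\Lambda=f_0+\sum_r\alpha_rf_r$ and $T_r=Q_r+\|Q_r\|I$, and consider
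$$
(P^*)\quad\begin{cases}\min\ t\\ \text{s.t. } f_{0,T_0}(x,Y)\le t,\quad \Lambda_{S_0}(x,Y)\le t\\ \phantom{\text{s.t. }} f_{r,T_r}(x,Y)\le0& r\in\mathcal R\\ \phantom{\text{s.t. }} g(x,Y)\ge0& g\in\mathcal H\\ \phantom{\text{s.t. }} x\in B,\ \ Y_{ii}\le1& i=1,\dots,n\end{cases}
$$

**Corollary 2.** *Problem $(P^*)$ is convex and satisfies $v(P^*)\ge\beta$. It involves at most $n+p\binom k2$ variables $Y_{ij}$ with $i\le j$. It is equivalent to $(P)$ when $Y_{ij}=x_ix_j$ is imposed on these variables.*

*Proof.* The functions $f_{r,T_r}$ involve only the diagonal of $Y$. The function $\Lambda_{S_0}$ equals the right-hand side of (9). It is therefore at least $\beta$ on the feasible set, and it involves only the diagonal of $Y$ and the products that occur in $\mathcal H$. The last claim holds because $\Lambda\le f_0$ on the feasible set of $(P)$. $\square$

## 4. Using the log-determinant for separating inequalities

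Case (i) of Theorem 1 is constructive and does not require solving $(SDP)$. Suppose that a separation routine, given $Z\in\mathcal W$, returns some $g\in\mathcal F$ with $g(Z)<-\varepsilon s(g)$ whenever one exists. For a target value $\beta$, start from $\mathcal H=\emptyset$ and repeat the following steps.

1. If no point of $\mathcal C(\beta)$ satisfies $\mathcal H$, stop. The last part of the proof of Theorem 1 builds a relaxation of value at least $\beta$.
2. Otherwise, compute the maximizer $Z$ of $\psi$ among these points.
3. Call the routine at $Z$. If it returns $g$, add $g$ to $\mathcal H$. Otherwise stop, since $Z$ shows that $v(SDP_\varepsilon)\le\beta$.

By Proposition 3, the routine is called $O(n\ln(k+1)/\varepsilon^2)$ times, whichever inequalities it returns. For $\mathcal T$, it is called at most $\lceil12n/\varepsilon^2\rceil$ times. Each iteration is a convex determinant maximization problem that contains only the inequalities found so far.

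We then bisect on $\beta$, restarting from $\mathcal H=\emptyset$ at each value. For a precision $\delta>0$, a number of runs logarithmic in $(\max_{\mathcal W}f_0-\min_{\mathcal W}f_0)/\delta$ yields a relaxation of value at least $v(SDP_\varepsilon)-\delta$. Its inequalities all come from a single run.

One possible choice for $\mathcal F$ is the family of all quadratic inequalities in three variables that are valid on $B$. It contains $\mathcal T$ and the extended Triangle inequalities of Anstreicher and Puges (2025), and its bound can be strictly stronger than that of $\mathcal T$ (Burer and Letchford 2009). It can be separated by applying, to each triple of $(Z+\varepsilon\bar Z)/(1+\varepsilon)$, the semi-definite description of the three-variable hull due to Anstreicher and Burer (2010). This stronger bound is thus also approached with $O(n/\varepsilon^2)$ inequalities and product variables.

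Proposition 3 also applies within a branch-and-bound. Branching and lowering $\beta$ only shrink the current set. Suppose that inequalities are generated as in Steps 2 and 3, with the first value of $L$ in Proposition 3, and are passed on to the descendants of a node. Then their total number on any path from the root is $O(n\ln(k+1)/\varepsilon^2)$, whatever the depth. This covers locally valid inequalities, such as the General Triangle inequalities of a node, provided that their scale is computed on the root box.

## 5. Worst-case instances

In this section $m=0$ and $\mathcal F$ is a box family. We call $p$ *$\varepsilon$-sufficient* for $(f_0,\mathcal F)$ if (10) holds. Let $p^*(n,k,\varepsilon)$ be the least $p$ that is $\varepsilon$-sufficient for all objectives in $n$ variables and all box families whose members involve at most $k$ variables. Define $p^*_{\mathcal T}(n,\varepsilon)$ in the same way for the single family $\mathcal T$.

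**Theorem 2.** *For $3\le k\le n$ and $0<\varepsilon\le1/100$, with absolute implied constants,*
$$p^*_{\mathcal T}(n,\varepsilon)=\Theta\Big(\min\Big\{\frac n{\varepsilon^2},\,n^2\Big\}\Big),\qquad p^*(n,k,\varepsilon)=\Theta\Big(\min\Big\{\frac{n\ln k}{\varepsilon^2},\,\frac{n^{3/2}}{\varepsilon},\,n^2\Big\}\Big).$$

The proof uses two instances. The first forces many product variables, even if every valid inequality is available. Let $\mathcal K=\operatorname{conv}\{(x,xx^T):x\in B\}$.

**Proposition 4.** *Let $q=\lfloor n/3\rfloor\ge1$. Let $y_1,y_2,y_3$ be the averages of three disjoint blocks of $q$ variables, and let $f_0=y_1y_2+y_1y_3+y_2y_3$. Then $\bar f_0=0$, and $v(SDP)=v(P)=-1$ for $\mathcal F=\mathcal T$.*

*Let $S\succeq0$ and $0<\delta\le1/16$. If $f_{0,S}\ge-1-\delta$ on $\mathcal K$, then $Q_0-S$ has at least $\min\{3q^2/4,\ q/(512\delta^2)\}$ non-zero entries above the diagonal.*

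*Proof.* The polynomial $f_0+1$ is an average of Triangle polynomials. It vanishes as soon as one block equals $e$ and another equals $-e$, whatever the third block. This proves the first claims.

Let $(x^*,Y^*)$ minimize $f_{0,S}$ on $\mathcal K$. The tangent affine function at this point is $f_{0,S}(x,Y)-|x-x^*|_S^2$, where $|z|_S^2=z^TSz$. By optimality, it is at least $-1-\delta$ on $\mathcal K$. Taking $Y=xx^T$ shows that $|x-x^*|_S\le\sqrt\delta$ for every minimizer $x$ of $f_0$ on $B$.

Apply this to the minimizers $(e,-e,w)$ and $(e,-e,-w)$, with any remaining variables set to $0$. We get $|(0,0,w)|_S\le\sqrt\delta$ for all $w\in[-1,1]^q$, and likewise for the other two blocks. By Cauchy–Schwarz, each of the three off-diagonal blocks $E$ of $S$ satisfies $|w^TEw'|\le\delta$ for all $w,w'\in[-1,1]^q$.

The rows $E_i$ of $E$ therefore satisfy $\sum_i|E_iw'|\le\delta$. We take $w'=e$. We also average over uniform sign vectors $w'$ and use Khintchine's inequality $\mathbb E|E_iw'|\ge|E_i|/\sqrt3$. This gives
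$$\textstyle\sum_i|E_ie|\le\delta,\qquad\sum_i|E_i|\le\sqrt3\,\delta .\tag{11}$$

Let $N$ be the number of non-zero entries of $Q_0-S$ above the diagonal, and suppose that $N\le3q^2/4$. One of the three blocks $E$ has at most $N/3$ entries different from $1/(2q^2)$. At least half of its rows have at most $D=2N/(3q)\le q/2$ such entries. In each of these rows, the entries equal to $1/(2q^2)$ sum to at least $1/(4q)$, so
$$\tfrac1{4q}\le|E_ie|+\sqrt D\,|E_i| .$$
Summing over these rows and using (11) gives $\frac18\le\delta(1+\sqrt{2N/q})$. Since $\delta\le1/16$, we obtain $N\ge q/(512\delta^2)$. $\square$

The second instance forces the logarithm. It is built on a quadratic polynomial with a logarithmic semi-definite gap, a phenomenon known from Nemirovski et al. (1999) and Alon et al. (2006).

**Proposition 5.** *Let $r\ge10$ be an integer with $4\cdot9^r\le k\le n$, and let $0<\varepsilon\le1/100$. Then*
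$$p^*(n,k,\varepsilon)\ge\min\Big\{\frac{(r-9)\,n}{4608\,\varepsilon^2},\ \frac{n^2}{64r}\Big\}.$$

*Proof.* $\diamond$ **The instance.** Take a maximal set of unit vectors of $\mathbb R^r$ at pairwise distance at least $1$. Comparing volumes shows that it has at most $M=3^r$ elements. List them as $v_1,\dots,v_M$, with repetitions if needed, and let $V$ be the matrix with these rows. By maximality, $|z|\le2\|Vz\|_\infty$ for all $z\in\mathbb R^r$.

Put $V^+=(V^TV)^{-1}V^T$, and let $\Pi=I-VV^+$, which is an orthogonal projection. For $y\in[-1,1]^M$, we have $|V^+y|\le2\|y-\Pi y\|_\infty\le2(1+|\Pi y|)$. Hence
$$h(y)=8+8|\Pi y|^2-|V^+y|^2\ge0\qquad\text{on }[-1,1]^M .$$

Split the $n$ variables as follows:

- $M$ groups of $M$ variables, with averages $y=(y_1,\dots,y_M)$;
- $d=\lfloor n/(4r)\rfloor\ge n/(8r)$ groups of $r$ variables, with averages $u_1,\dots,u_d$;
- the remaining $q\ge n/2$ variables $w_1,\dots,w_q$.

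With $\lambda=\sqrt{r-9}$, let $\mathcal F$ consist of the polynomials
$$g_{ij}=h(y)+(\lambda u_i+w_j)^2,\qquad1\le i\le d,\quad1\le j\le q,$$
and let $f_0$ be their average. Each $g_{ij}$ is non-negative on $B$ and involves at most $9^r+r+1\le k$ variables.

Under the uniform distribution on $B$, the vector $y$ has covariance $I/(3M)$ and $u_i$ has variance $1/(3r)$. Thus $\bar f_0\le8+\frac83+\frac23<12$. Also $v(SDP)\ge0$. Any $\varepsilon$-sufficient $p$ therefore satisfies
$$v(OPT_p)\ge-12\varepsilon.\tag{12}$$

$\diamond$ **A point that satisfies any $p$ of the inequalities.** Suppose that $p\le qd/4$ and let $|\mathcal H|\le p$. Call $j$ *light* if $g_{ij}\in\mathcal H$ for at most $2p/q$ indices $i$. At least half of the indices $j$ are light. Put $\delta=\min\{\frac12,\lambda\sqrt{q/p}\}$, with $\delta=\frac12$ if $p=0$.

We define $Z\in\mathcal W$ by taking $x=0$ and letting $X$ be the Gram matrix of the following vectors. Let $a_1,\dots,a_d,b_1,\dots,b_q$ be orthonormal vectors orthogonal to $\mathbb R^r$.

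- Each variable in the group of $y_t$ receives $v_t$.
- Each variable in the group of $u_i$ receives $a_i$.
- If $j$ is not light, $w_j$ receives $\omega_j=b_j$.
- If $j$ is light, $w_j$ receives $\omega_j=\frac{\delta}{2\lambda}\sum_{i:\,g_{ij}\in\mathcal H}a_i+\zeta_jb_j$, where $\zeta_j$ is chosen so that $|\omega_j|^2=1-\delta$.

The last choice is possible because $\frac{2p}q\cdot\frac{\delta^2}{4\lambda^2}\le\frac12\le1-\delta$.

The Gram matrix associated with $y$ is $VV^T$. Since $\Pi V=0$ and $V^+V=I$, we get $h(Z)=8-r$, and so
$$g_{ij}(Z)=|\omega_j|^2-1+2\lambda\langle a_i,\omega_j\rangle .$$
This equals $0$ if $j$ is not light or if $g_{ij}\in\mathcal H$, and it equals $-\delta$ otherwise. Since $2p/q\le d/2$, the second case occurs for at least a quarter of the pairs $(i,j)$. So $Z$ satisfies $\mathcal H$ and $f_0(Z)\le-\delta/4$. By (7), $v(OPT_p)\le-\delta/4$.

If $p$ is $\varepsilon$-sufficient, then (12) gives $\delta\le48\varepsilon<\frac12$. Hence $p\ge\lambda^2q/(48\varepsilon)^2$, which is at least the first term of the minimum. If instead $p>qd/4$, then $p\ge n^2/(64r)$. $\square$

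*Proof of Theorem 2.* The upper bounds follow from Theorem 1 and Corollary 1.

Let $p$ be $\varepsilon$-sufficient for $\mathcal T$ and the objective of Proposition 4. Then some relaxation $(P_{\mathcal H,S})$ with $|\mathcal H|\le p$ has value at least $-1-2\varepsilon$. Its feasible set contains $\mathcal K$. An off-diagonal variable $Y_{ij}$ that does not occur in $\mathcal H$ is unconstrained, so its coefficient in $Q_0-S_0$ must vanish. Thus $Q_0-S_0$ has at most $3p$ non-zero entries above the diagonal. Proposition 4 with $\delta=2\varepsilon$ gives
$$p^*(n,k,\varepsilon)\ge p^*_{\mathcal T}(n,\varepsilon)=\Omega\big(\min\{n/\varepsilon^2,\,n^2\}\big).\tag{13}$$

Now put $\rho=\min\{\log_9(k/4),\ \varepsilon\sqrt n\}$. If $\rho<18$, then $\ln k<41$ or $n^2<324\,n/\varepsilon^2$. In both cases (13) is the required lower bound.

If $\rho\ge18$, apply Proposition 5 with $r=\lfloor\rho\rfloor$. We have $r-9\ge\rho/4$ and $n^2/r\ge n\rho/\varepsilon^2$. Therefore
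$$p^*(n,k,\varepsilon)=\Omega(n\rho/\varepsilon^2)=\Omega\big(\min\{n\ln k/\varepsilon^2,\ n^{3/2}/\varepsilon\}\big).\qquad\square$$

## 6. Conclusion

We have determined, up to absolute constants, how many valid inequalities a quadratic convex relaxation needs in order to approach the semi-definite bound of a whole family. For the "Shor's plus RLT plus Triangle" bound, $O(n/\varepsilon^2)$ inequalities and product variables suffice in place of $\Theta(n^3)$ and $\Theta(n^2)$. The tolerance cannot be removed, since by Proposition 4 the exact bound may require $\Omega(n^2)$ product variables. For general families, the number is of order $n\ln k/\varepsilon^2$ when $\varepsilon\ge\ln k/\sqrt n$, of order $n^2$ when $\varepsilon\le1/\sqrt n$, and of order $n^{3/2}/\varepsilon$ in between. These are worst-case results whose constants we have not optimized, and we have not tested the algorithm of Section 4 numerically.

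## References

Alon N, Makarychev K, Makarychev Y, Naor A (2006) Quadratic forms on graphs. *Invent. Math.* 163:499–522.

Anstreicher KM (2009) Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming. *J. Global Optim.* 43:471–484.

Anstreicher KM, Burer S (2010) Computable representations for convex hulls of low-dimensional quadratic forms. *Math. Program.* 124:33–43.

Anstreicher KM, Puges D (2025) Extended triangle inequalities for nonconvex box-constrained quadratic programming. arXiv:2501.09150.

Banaszczyk W (1998) Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures Algorithms* 12:351–360.

Batson J, Spielman DA, Srivastava N (2012) Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41:1704–1721.

Burer S, Letchford AN (2009) On nonconvex quadratic programming with box constraints. *SIAM J. Optim.* 20:1073–1089.

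Christiano P (2014) Online local learning via semidefinite programming. *Proc. STOC 2014*. arXiv:1403.5287.

de Carli Silva MK, Harvey NJA, Sato CM (2016) Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms* 12(1). arXiv:1107.0088.

Dey SS, Jiang N, Kazachkov A, Lodi A, Muñoz G (2026) Chvátal-Gomory rounding of eigenvector inequalities for QCQPs. arXiv:2604.00932.

Elloumi S, Lambert A (2019) Global solution of non-convex quadratically constrained quadratic programs. *Optim. Methods Softw.* 34:98–114.

Günlük O, Jünger P, Linderoth J, Lodi A, Luedtke J (2026) Sparse cuts for the positive semidefinite cone. arXiv:2603.09864.

Khajavirad A (2026) Tight semidefinite programming relaxations for sparse box-constrained quadratic programs. arXiv:2601.18545.

Lambert A (2020) Valid inequalities and global solution algorithm for Quadratically Constrained Quadratic Programs. arXiv:2005.02667.

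Lu C, Fei Y, Zhou J, Deng Z, Qu G (2026) New reformulations for 0-1 quadratic programming problem using quadratic nonconvex reformulation techniques and valid inequalities. arXiv:2602.19051.

McCormick GP (1976) Computability of global solutions to factorable nonconvex programs: Part I. *Math. Program.* 10:147–175.

Nemirovski A, Roos C, Terlaky T (1999) On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.* 86:463–473.

O'Donnell R (2014) *Analysis of Boolean Functions*. Cambridge University Press.

Padberg M (1989) The Boolean quadric polytope: some characteristics, facets and relatives. *Math. Program.* 45:139–172.

Reis V, Rothvoss T (2022) Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.

Vershynin R (2018) *High-Dimensional Probability*. Cambridge University Press.
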